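\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lead}{\hat\theta}

\title{From Exact Optimization to Near-Optimal Average Sensitivity\\ via Heavy-Tailed Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

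\begin{abstract}
Sakaue and Yoshida (2026) derive small-loss regret bounds in the random-order model from $(1+\eps)$-approximation algorithms whose output distribution changes little when a random input point is deleted. They build such algorithms one problem at a time, from sparsifiers and coresets. We show that an exact solver is enough. Give the points independent heavy-tailed weights, drawn without looking at the data, and call the solver once. If it breaks ties by a fixed order and has at most $N$ possible answers on each input, the result is a $(1+\eps)$-approximation with additive error $O(\eps^{-1}\log N)$. Its total-variation average sensitivity on $t\le T$ points is $O(\eps^{-1}\log N\log T)/t$ for losses of polynomial precision; arbitrary real losses in $[0,1]$ add $O(\log^2N)/t$. A variant handles Lipschitz losses on continuous domains. No convexity, smoothness, or sparsifiability is assumed. We prove that the sensitivity bound is optimal up to the factor $\log T$ and that the additive error cannot be removed. For submodular minimization on $n$ elements, $t$ times the average sensitivity falls from $\tilde O(n^3/\eps^3)$ to the near-optimal $\tilde O(n/\eps)$, in polynomial time. For every class of VC dimension $d$, its optimal value is $\tilde\Theta(d/\eps)$, attained by a proper learner.
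\end{abstract}

\section{Introduction}
Learning from adversarially ordered data requires stability against the worst data point. When the order is uniformly random, stability against a typical point is enough. \citet{DY23} made this precise using \emph{average sensitivity} \citep{VY23}, the mean total variation distance by which an algorithm's output moves when a random input point is deleted. Their batch-to-online transformation turns an offline $(1+\eps)$-approximation with average sensitivity $\varphi(\eps)/t$ on $t$ points into an online learner. \citet{SY26} tuned $\eps$ over time and obtained regret governed by the concave conjugate $\inf_\eps\{\eps\,\OPT_T+\varphi(\eps)\}$, where $\OPT_T$ is the optimal loss over $T$ rounds.

Everything in this framework thus depends on the function $\varphi$. In the applications of \citet{SY26}, the bound on $\varphi$ comes from compression: one samples a small weighted subset that preserves the objective, proves that the sampling procedure is stable, and optimizes over the subset. This needs a new sparsifier and a new stability proof for each problem, and it gives $\varphi(\eps)$ of order $\eps^{-3}$ or worse. It says nothing about problems that have no sparsifier. Two basic questions remain. Which optimization problems have efficient approximation algorithms of low average sensitivity, and what is the best possible $\varphi$?

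\subsection{Our contribution}
We show that \emph{every problem whose weighted instances can be solved exactly has such an algorithm, and one generic construction attains the near-optimal trade-off}. The construction multiplies each loss by an independent random weight and calls the solver once. Suppose that the solver breaks ties by a fixed order, that it has at most $N$ possible answers on any input of size at most $T$, and that all losses are multiples of $1/M$ in $[0,1]$, where $M=\infty$ is allowed. Theorem~\ref{thm:main} gives expected loss $(1+\eps)\OPT+O(\eps^{-1}\log N)$ and
\[
\varphi(\eps)=O\Big(\frac{\log N\,\log T}{\eps}+\log N\,\log\min\{M,N\}\Big).
\]
Theorem~\ref{thm:lip} treats Lipschitz losses on continuous, possibly non-convex domains. There $N$ is a covering number, and the solver must accept a small linear term, but it may be slightly inexact and may break ties arbitrarily.

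Section~\ref{sec:lower} shows that little more is possible. The bound $\varphi(\eps)=\Omega(\eps^{-1}\log N)$ holds for all algorithms on natural problems, even with unlimited computation. An additive error is unavoidable in general; in regret bounds it enters exactly as $\varphi$ does, so ours costs only a constant factor. Consistent tie-breaking cannot be dropped from Theorem~\ref{thm:main}. Table~\ref{tab:main} lists consequences. In particular, VC dimension characterizes approximation with low average sensitivity, whereas differentially private learning is characterized by Littlestone dimension \citep{ABLMM22}.

\begin{table}[tb]
\centering
\caption{The function $\varphi(\eps)$, omitting logarithmic factors. Our algorithms have additive error of at most the same order as $\varphi$. The earlier ones have essentially none, and in rows three and four they are dimension-free. The first three rows run in polynomial time.}\label{tab:main}
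\begin{tabular}{lccc}
\toprule
Problem & \citet{SY26} & This paper & Lower bound\\
\midrule
Submodular minimization, $n$ elements & $n^3/\eps^3$ & $n/\eps$ & $n/\eps$\\
$\ell_1$ regression in $\R^d$ & $d/\eps^3$ & $d/\eps$ & $d/\eps$\\
Rank-$k$ approximation in $\R^d$ & $k/\eps^3$ & $dk/\eps$ & --\\
$(k,z)$-clustering in $\R^d$ & $C_{k,z}/\eps^{5z+16}$ & $dk/\eps$ & --\\
Classification, VC dimension $d$ & -- & $d/\eps$ & $d/\eps$\\
\bottomrule
\end{tabular}
\end{table}

The weights must be chosen with care. Consider two decisions, and keep each point with probability $p\in[1/t,1/2]$. If half of the points charge each decision, the total variation distances sum to order $\sqrt{pt}$. If instead $1/p$ points charge the decision that wins ties and the rest charge nothing, the expected loss is of order $1/p$ although $\OPT=0$. Subsampling therefore pays order $t^{1/3}$ in one of the two quantities. Our weights have a Cauchy-like tail that covers all sampling rates at once. The main technical step is an inequality showing that, under this tail, total variation is bounded \emph{linearly} by the information that the solver's answer carries about a weight. The usual bound has a square root.

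\subsection{Related work}
\textbf{Average sensitivity.\;}
Problem-specific algorithms are known for graph problems \citep{VY23}, dynamic programming \citep{KY22}, and clustering \citep{YI22}. The closest generic result concerns bagging. \citet[Section~5.2]{SBW24} show that bagging an arbitrary algorithm with $N$ outputs gives mean squared total variation $O(t^{-1}\log N)$, which corresponds to $\varphi=O(\sqrt{t\log N})$. We remove the polynomial dependence on $t$ by using that the algorithm is an optimizer. For finite decision sets, the exponential mechanism \citep{MT07} with a temperature tuned to $\OPT$ has a trade-off of the same shape as ours. It requires Gibbs sampling, which can be hard when optimization is easy. Total-variation stability also underlies exact machine unlearning \citep{UMRRA21}.

\textbf{Random perturbations.\;}
Random weights on data appear in the weighted likelihood bootstrap \citep{NR94} and in dropout perturbations for binary experts \citep{EKW14}. \citet{BH26} attach Gaussian noise to observed contexts to obtain oracle-efficient $\tilde O(\sqrt{T\log N})$ regret for binary prediction. Large linear perturbations give worst-case stability at a cost polynomial in the ambient dimension \citep{SN20,NRVW20}. Our analysis borrows the entropy argument behind the level-one inequality \citep{IMR14} and isolation arguments \citep{MVV87,KS01}. The link between Cauchy tails and $\ell_1$ quantities is familiar from sketching \citep{I06}.

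\textbf{Small-loss regret bounds.\;}
\citet{S26} recently obtained regret $O(n+\sqrt{n\,\OPT_T})$ for online submodular minimization, and its analogue for $\ell_1$ regression, under adversarial order. Those algorithms are sequential and come with no average-sensitivity guarantee. In random order, rates comparable to those of Section~\ref{sec:regret} also follow from uniform convergence. Our contribution is the offline stability guarantee; the regret corollary shows that passing through average sensitivity loses only logarithmic factors on these problems.

\section{Preliminaries}
Let $\ell\colon\Theta\times\mathcal X\to[0,1]$ be a loss function, and fix a bound $T\ge3$ on the input size. For a multiset $X=\{x_1,\dots,x_t\}$ with $t\le T$ and weights $w\in\R^t_{\ge0}$, write
\[
\ell_i(\theta)=\ell(\theta,x_i),\qquad L_w(\theta)=\sum_{i=1}^t w_i\ell_i(\theta),\qquad \ell(\theta,X)=\sum_{i=1}^t\ell_i(\theta),\qquad \OPT(X)=\min_{\theta\in\Theta}\ell(\theta,X).
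\]
Logarithms and mutual information are in base $\mathrm e$ unless indicated, and $[t]=\{1,\dots,t\}$. Cardinality bounds $N$ are taken to be at least $3$. We identify a randomized output with its law and write $\TV$ for total variation distance. Running times refer to the exact-real model with value oracles, as in \citet{SY26}.

\begin{definition}[Stable approximation]
A randomized algorithm $\A$ on multisets is \emph{$(\eps,a,\varphi)$-stable} if, for every $X$ with $|X|\le T$,
\[
\E[\ell(\A(X),X)]\le(1+\eps)\OPT(X)+a
\qquad\text{and}\qquad
\sum_{x\in X}\TV\big(\A(X),\A(X\setminus x)\big)\le\varphi .
\]
Its average sensitivity on $t$ points is then at most $\varphi/t$.
\end{definition}
Up to a factor of two in $\varphi$, this is the condition used by \citet{SY26}, with a general additive term $a$ in place of their $O(t/T)$.

\textbf{Exact solvers.\;}
Our first theorem accesses the problem only through the following oracle.
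\begin{assumption}[Consistent exact solver]\label{ass:solver}
The set $\Theta$ has a total order that does not depend on the data. For every $X$ with $|X|\le T$ and every $w\ge0$, the function $L_w$ has a least minimizer $\lead(w)$, and the solver returns it. The set of \emph{leaders} $\Theta_X=\{\lead(w):w\ge0\}$ has at most $N$ elements.
\end{assumption}
Distinct leaders have distinct loss vectors on $X$. Hence $N$ can be any bound on the number of such vectors, even if $\Theta$ is infinite. We let $M$ be a positive integer such that all losses are multiples of $1/M$, and set $M=\infty$ if there is none.

\textbf{Convex selectors.\;}
A Borel map $\lead\colon\R^t_{\ge0}\to\Theta$ is a \emph{convex selector} if it takes finitely many values and the preimage of each value is convex. The solver above is one. Indeed, $\lead(w)=\theta$ holds exactly when $L_w(\theta)\le L_w(\theta')$ for all leaders $\theta'$, with strict inequality for $\theta'<\theta$, and these conditions are linear in $w$. The same is true if a fixed function of $\theta$ is added to $L_w$ and $\theta$ ranges over a finite set. This convexity lives in weight space and requires nothing of the losses. We use it through the following classical result.

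\begin{theorem}[{\citealp{P73}}]\label{thm:prekopa}
If $F\colon\R^{r}\times\R^{s}\to\R_{\ge0}$ is log-concave and $\int F(y,u)\,du$ is finite for all $y$, then $y\mapsto\int F(y,u)\,du$ is log-concave.
\end{theorem}

\section{Heavy-tailed reweighting}
Fix $\eps\in(0,1]$ and an integer $J\ge1$. Put $K=\lceil\log_2T\rceil$ and $\delta=2^{-J}$. A random \emph{scale} $\sigma$ equals $0$ with probability $1/8$, and it equals $2^k$ with probability $\pi_k$ for $-J\le k\le K$, where
\begin{equation}\label{eq:law}
\pi_{-J}=\frac18,\qquad \pi_k=\frac1{8J}\quad(-J<k<0),\qquad \pi_k=\frac{\eps\,2^{-k}}{8K}\quad(1\le k\le K),
\end{equation}
and $\pi_0$ is the remaining probability. Thus $\pi_0\ge1/2$ and $\E[\sigma]\le7/8+\eps/8\le1$.

\begin{algorithm}[h]
\caption{Heavy-tailed reweighting}\label{alg:main}
\begin{enumerate}
\item For each $i\in[t]$, independently draw $\sigma_i$ by \eqref{eq:law} and $U_i\sim\mathrm{Unif}[0,1]$, and set $w_i=\sigma_iU_i$.
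\item Return $\lead(w)$.
\end{enumerate}
\end{algorithm}

From now on, $w$ denotes these random weights. The large scales are rare enough to preserve accuracy, as the following lemma shows; see Appendix~\ref{app:approx} for the proof.

\begin{lemma}[Approximation]\label{lem:approx}
Let $\theta^\star$ attain $\OPT(X)$. Let $\lead$ be a random element of a fixed set of at most $N$ decisions such that $L_w(\lead)\le L_w(\theta^\star)+\zeta$ almost surely, where $\zeta\ge0$. Then
\[
\E[\ell(\lead,X)]\le(1+\eps)\OPT(X)+\frac{12\log N}{\eps}+6\zeta .
\]
\end{lemma}

Let $w^{i,s}$ be the vector obtained from $w$ by replacing $\sigma_i$ with $s$. Deleting $x_i$ amounts to using $w^{i,0}$. We carry out the deletion in two steps, first lowering $\sigma_i$ to $\delta$ and then to $0$.

\begin{proposition}[Sensitivity decomposition]\label{prop:decomp}
Let $\lead$ be a convex selector with at most $N$ values, and let $f=R\circ\lead$ for an arbitrary function $R$. Then
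\[
\sum_{i=1}^t\TV\big(f(w),f(w^{i,0})\big)\le
\underbrace{256\max\Big\{J,\frac K\eps\Big\}\log N+1}_{\text{information cost}}
+\underbrace{\sum_{i=1}^t\Pr\big[f(w^{i,\delta})\ne f(w^{i,0})\big]}_{\text{tie-breaking cost}} .
\]
\end{proposition}

\textbf{Why the tail is chosen this way.\;}
Suppose that raising $w_i$ by one lowers the probability of an answer $\theta$ by a small fraction $\gamma$. At unit scale, that answer carries information of order only $\gamma^2$ about $U_i$, which is the source of the $\sqrt t$ in bounds for bagging. However, given the other scales, the probability of $\theta$ is log-concave in $w_i$. Once it starts to fall, it must fall by a constant factor by the time $w_i$ reaches $1/\gamma$. The law \eqref{eq:law} offers this scale with probability about $\eps\gamma/\log T$, and at this scale the answer carries a constant amount of information. The information is therefore linear in $\gamma$, and its sum over all points is at most $\log N$.

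\section{Near-optimal average sensitivity via one solver call}

\subsection{Bounding information cost}
We first make the extrapolation step precise.

\begin{lemma}[Log-concave extrapolation]\label{lem:extra}
Let $g\colon\R_{\ge0}\to[0,1]$ be log-concave. For integers $k$, put
\[
p_k=2^{-k}\int_0^{2^k}g(y)\,dy\qquad\text{and}\qquad D_k=\frac{(p_{k-1}-p_k)^2}{p_k},
\]
with $D_k=0$ if $p_k=0$. Then every integer $j\le K$ satisfies
\[
(p_{j-1}-p_j)_+\le8\sum_{k=j}^K2^{j-k}D_k+2^{j-K-1}p_{j-1}.
\]
\end{lemma}
\begin{proof}
For $n\ge0$, let $q_n$ be the average of $g$ over $[n2^{j-1},(n+1)2^{j-1}]$. Then $p_{j-1+l}=2^{-l}\sum_{n<2^l}q_n$ for all $l\ge0$. We may assume $p_{j-1}>p_j$. Then $q_1=(1-\gamma)q_0$ for some $\gamma\in(0,1]$, and the left-hand side is $\gamma q_0/2$.

By Theorem~\ref{thm:prekopa}, the moving average of $g$ is log-concave, so $q_{n+1}\le(1-\gamma)q_n$ for all $n$. Consequently,
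\[
0<p_{j-1+l}\le q_0\min\{1,1/(2^l\gamma)\}\qquad\text{for all }l\ge0.
\]
Fix the integer $l\ge1$ with $2/\gamma\le2^l<4/\gamma$, and put $k^\ast=j-1+l$. If $k^\ast>K$, then $\gamma<2^{2-l}\le2^{j-K}$, and the last term of the claimed bound suffices. Otherwise, $p_{k^\ast}\le q_0/2$ and the Cauchy--Schwarz inequality give
\[
\frac{q_0^2}4\le\Big(\sum_{k=j}^{k^\ast}(p_{k-1}-p_k)\Big)^2
\le\Big(\sum_{k=j}^{k^\ast}2^{j-k}D_k\Big)\Big(\sum_{k=j}^{k^\ast}2^{k-j}p_k\Big)
\le\Big(\sum_{k=j}^{K}2^{j-k}D_k\Big)\frac{4q_0}\gamma .
\]
Hence $\gamma q_0/2\le8\sum_{k=j}^K2^{j-k}D_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
Write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_t)$, and let $P_{i,k}$ be the law of $\lead(w^{i,2^k})$. Condition on $\sigma_i$ and pass through the intermediate scales. Convexity of $\TV$, the triangle inequality, and data processing give
\begin{equation}\label{eq:ladder}
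\TV\big(f(w),f(w^{i,0})\big)\le\Pr\big[f(w^{i,\delta})\ne f(w^{i,0})\big]+S_i,
\qquad
S_i=\sum_{j=-J+1}^K\Pr[\sigma\ge2^j]\,\TV(P_{i,j-1},P_{i,j}).
\end{equation}

Let $b_i=\ind[U_i\le1/2]$, and let $I_{i,k}=I(b_i;\lead(w)\mid\boldsymbol\sigma_{-i},\,\sigma_i=2^k)$. Given $\boldsymbol\sigma$, the bits $b_1,\dots,b_t$ are independent, so
\begin{equation}\label{eq:budget}
\sum_{i}\sum_k\pi_kI_{i,k}\le\sum_iI(b_i;\lead(w)\mid\boldsymbol\sigma)\le I(b_1,\dots,b_t;\lead(w)\mid\boldsymbol\sigma)\le\log N .
\end{equation}

Now fix $i$, the scales $\boldsymbol\sigma_{-i}$, and a value $\theta$. Let $g(y)$ be the probability, over $U_{-i}$, that the selector returns $\theta$ when the $i$-th weight is $y$. The pairs $(y,U_{-i})\in\R_{\ge0}\times[0,1]^{t-1}$ for which this happens form a convex set. Hence $g$ is log-concave by Theorem~\ref{thm:prekopa}. Let $p_k(\theta)$ and $D_k(\theta)$ be the quantities of Lemma~\ref{lem:extra} for this $g$.

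When $\sigma_i=2^k$, the value $\theta$ has probability $p_k(\theta)$. Given this value, $b_i=1$ has probability $p_{k-1}(\theta)/(2p_k(\theta))$. By Pinsker's inequality, the mutual information between $b_i$ and $\lead(w)$ at these scales is at least
\[
\sum_{\theta:\,p_k(\theta)>0}p_k(\theta)\cdot2\Big(\frac{p_{k-1}(\theta)}{2p_k(\theta)}-\frac12\Big)^2=\frac12\sum_\theta D_k(\theta).
\]
Sum Lemma~\ref{lem:extra} over $\theta$ and average over $\boldsymbol\sigma_{-i}$. This yields
\[
\TV(P_{i,j-1},P_{i,j})\le\E\sum_\theta\big(p_{j-1}(\theta)-p_j(\theta)\big)_+\le16\sum_{k=j}^K2^{j-k}I_{i,k}+2^{j-K-1}.
\]
For each $k$, we have $\sum_{j\le k}2^j\Pr[\sigma\ge2^j]\le2\,\E\min\{\sigma,2^k\}\le2\min\{1,2^k\}$. Exchanging the order of summation therefore gives
\[
S_i\le32\sum_{k=-J+1}^K\min\{2^{-k},1\}\,I_{i,k}+2^{-K}.
\]
By \eqref{eq:law}, $\min\{2^{-k},1\}\le8\max\{J,K/\eps\}\,\pi_k$. Summing over $i$, and using \eqref{eq:budget} and $t2^{-K}\le1$, we obtain $\sum_iS_i\le256\max\{J,K/\eps\}\log N+1$. Together with \eqref{eq:ladder}, this completes the proof.
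\end{proof}

\subsection{Bounding tie-breaking cost}
Making $\delta$ small does not eliminate the second cost, since an arbitrarily small weight can break an exact tie. Instead, we use the points of unit scale as a random sample. Two leaders that are almost tied must nearly agree on this sample. They can then differ substantially on only a few other points, and only those points can break the tie. Appendix~\ref{app:tie} turns this into a proof of the next lemma.

\begin{lemma}[Controlling tie-breaking cost]\label{lem:tie}
Under Assumption~\ref{ass:solver}, let $\mu=\min\{M,N\}$ and $J=\lceil\log_2(2T^2\mu^4)\rceil$. Then
\[
\sum_{i=1}^t\Pr\big[\lead(w^{i,\delta})\ne\lead(w^{i,0})\big]=O\big(\log N\,\log(2\mu)\big).
\]
\end{lemma}

\subsection{Average sensitivity bound}
\begin{theorem}[Exact solvers]\label{thm:main}
Under Assumption~\ref{ass:solver}, for every $\eps\in(0,1]$, Algorithm~\ref{alg:main} with $J$ as in Lemma~\ref{lem:tie} is $(\eps,a,\varphi)$-stable with
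\[
a=\frac{12\log N}\eps\qquad\text{and}\qquad
\varphi=O\Big(\frac{\log N\,\log T}\eps+\log N\,\log\min\{M,N\}\Big).
\]
The hidden constant is absolute.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:approx} with the set $\Theta_X$ and $\zeta=0$ gives the value of $a$. The solver's answer depends only on the function $L_w$, and the weight law does not depend on $X$. Hence the output on $X\setminus x_i$ has the law of $\lead(w^{i,0})$. Apply Proposition~\ref{prop:decomp} with $R$ the identity, then Lemma~\ref{lem:tie}, and note that $J=O(\log T+\log\mu)$.
\end{proof}

\subsection{Continuous decisions and inexact solvers}
On a continuous domain, the exact minimizer can take infinitely many values. A small linear perturbation and a rounding step reduce this case to the finite one.

\begin{assumption}[Lipschitz losses]\label{ass:lip}
The set $\Theta\subseteq[0,1]^m$ is compact, and $|\ell(\theta,x)-\ell(\theta',x)|\le G\|\theta-\theta'\|_\infty$ for all $\theta,\theta',x$, where $G\ge1$. Put
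\[
h=\frac1{3mGT},\qquad\eta=\frac{h^2}{m^3T^2},\qquad\rho=\frac\eta{3GT^2}.
\]
The set $\Theta$ contains a $\rho$-net in $\|\cdot\|_\infty$ of size at most $N$. Given $w\ge0$ and $\xi\in[0,1/m]^m$, the solver returns an arbitrary point of $\Theta$ that minimizes $L_w(\theta)+\langle\xi,\theta\rangle$ up to additive error $\eta$.
\end{assumption}

One can always take $\log N=O(m\log(mGT))$. Fix a map $\Pi\colon\R^m\to\Theta$ that returns a nearest point in Euclidean distance, up to additive error $h$. For $u\in[0,h)^m$, let $R_u(\theta)=\Pi(z)$, where $z$ is the lower corner of the cell of the grid $u+h\mathbb Z^m$ that contains $\theta$.

\begin{theorem}[Lipschitz losses]\label{thm:lip}
Under Assumption~\ref{ass:lip}, draw $w$ with $J=\lceil\log_2(1/\eta)\rceil$, and draw $\xi\in[0,1/m]^m$ and $u\in[0,h)^m$ uniformly and independently. Call the solver once and apply $R_u$ to its answer. For every $\eps\in(0,1]$, this algorithm is $(\eps,a,\varphi)$-stable with
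\[
a=O\Big(\frac{\log N}\eps\Big)\qquad\text{and}\qquad
\varphi=O\Big(\frac{\log N\,\log T}\eps+\log N\,\log(mG)\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:lip}. The net is used only in the analysis, and the precision of the losses plays no role.

\section{Lower bounds}\label{sec:lower}
We say that a problem \emph{contains $d$ binary choices} if there are points $x_j^0,x_j^1$ for $j\in[d]$ with two properties. First, $\ell(\theta,x_j^0)+\ell(\theta,x_j^1)\ge1$ for all $\theta$ and $j$. Second, for every $b\in\{0,1\}^d$, some $\theta$ has $\ell(\theta,x_j^{b_j})=0$ for all $j$. The basic example is $\Theta=\{0,1\}^d$ with the losses $\theta_j$ and $1-\theta_j$, for which $N=2^d$ and $M=1$.

\begin{theorem}[Optimality of the trade-off]\label{thm:lower}
Suppose that the problem contains $d$ binary choices, $0<\eps\le1/32$, $a\ge0$, and $T\ge3(a+d)/\eps$. Then every $(\eps,a,\varphi)$-stable algorithm has $\varphi\ge d/(512\eps)$.
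\end{theorem}
See Appendix~\ref{app:lower} for the proof. The bound holds for every additive error $a$ once $T$ is large enough. The next proposition explains the two qualifications in Theorem~\ref{thm:main}.

\begin{proposition}[Additive error and consistency are necessary]\label{prop:nec}
Let $\mathcal X=[T]$.
\begin{enumerate}
\item[(i)] For $\Theta=[T]$ and $\ell(\theta,x)=\ind[\theta=x]$, every $(\eps,a,\varphi)$-stable algorithm has $\varphi\ge(1-a)T-1$.
\item[(ii)] There are a binary loss class of VC dimension two and an exact solver for it with the following property. Every $(\eps,a,\varphi)$-stable algorithm that calls the solver on reweightings of its input, any number of times, and outputs one of the answers has $(a+1)(\varphi+1)\ge T+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) On $[T]\setminus\{i\}$, decision $i$ has loss $0$ and all others have loss $1$. So $i$ is output with probability at least $1-a$, and deleting $i$ from $[T]$ costs at least $1-a-\Pr[\A([T])=i]$ in total variation. Sum over $i$.

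(ii) Decisions are pairs $(I,Q)$, where $I$ is a possibly empty interval of $[T]$ and $Q\subseteq[T]$. The loss is $\ind[x\in I]$. On weights with support $Q$, the solver returns $(I,Q)$ with $I$ a longest interval disjoint from $Q$. This answer has weighted loss zero and satisfies $|I|+1\ge(T+1)/(|Q|+1)$. Let $(I,Q)$ be the algorithm's output on $X=[T]$. No output on $X\setminus i$ has $i$ in its second component, so $\varphi\ge\E|Q|$. Since $\OPT(X)=0$, we have $a\ge\E|I|$. Jensen's inequality gives the claim.
\end{proof}
The problem in (i) has no non-trivial multiplicative sparsifier, since dropping point $i$ changes the loss of decision $i$ from $1$ to $0$. Theorem~\ref{thm:main} nevertheless gives $a+\varphi=O(\eps^{-1}\log^2T)$ for it.

\section{Applications}
Below, $\tilde O$ hides logarithmic factors in $T$, the dimensions, and the Lipschitz constant.

\subsection{Submodular function minimization}
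\begin{corollary}\label{cor:sfm}
For submodular losses $2^{[n]}\to[0,1]$, there is a polynomial-time $(\eps,O(n/\eps),\varphi)$-stable algorithm with $\varphi=O(n\eps^{-1}\log T+n\log n)$. For $\eps\le1/32$ and $T\ge3(a+n)/\eps$, every $(\eps,a,\varphi)$-stable algorithm has $\varphi\ge n/(512\eps)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lip} with $\Theta=\{0,1\}^n$, $G=1$, and $\log N=O(n)$. The perturbed objective is submodular, so it can be minimized in polynomial time \citep{Sch00}, and the rounding step leaves the answer unchanged. The modular losses $\theta_j$ and $1-\theta_j$ give $n$ binary choices, so Theorem~\ref{thm:lower} applies.
\end{proof}
The upper bound holds over any family of sets on which submodular functions can be minimized efficiently. An example is a congruency constraint on $|S|$ modulo a fixed prime power \citep{NSZ19}.

\subsection{Regression, low-rank approximation, and clustering}
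Each of the following is an instance of Theorem~\ref{thm:lip}, with losses normalized to $[0,1]$.

\textbf{$\ell_1$ regression.\;}
Let $\Theta\subseteq[0,1]^d$ be a compact convex set admitting efficient convex optimization, and let the feature vectors have $\ell_1$ norm at most $G$. The solver and $\Pi$ are convex programs, so $a+\varphi=\tilde O(d/\eps)$ in polynomial time. For $\Theta=[0,1]^d$, the losses $|\theta_j|$ and $|\theta_j-1|$ give $d$ binary choices, so the bound is tight up to logarithms.

\textbf{Low-rank approximation.\;}
Decisions are rank-$k$ orthogonal projections $P$ on $\R^d$, with loss $\|x\|_2^2-x^\top Px$ for $\|x\|_2\le1$. After an affine rescaling of the entries, $m=d^2$ and $G=2d$. Discretizing the $d\times k$ orthonormal bases gives $\log N=O(dk\log(dT))$. The solver and $\Pi$ are both eigenspace computations for symmetric matrices. Hence $a+\varphi=\tilde O(dk/\eps)$ in polynomial time.

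\textbf{$(k,z)$-clustering.\;}
For points and centers in $[0,1]^d$ and fixed $z\ge1$, we have $m=dk$ and $G$ polynomial in $d$. Given a solver as in Assumption~\ref{ass:lip}, we obtain $a+\varphi=\tilde O(dk/\eps)$. The exponent of $\eps$ does not depend on $z$.

\subsection{Classes of bounded dimension}
The \emph{pseudo-dimension} of a problem is the VC dimension of the sets $\{(x,y):\ell(\theta,x)\ge y\}$, $\theta\in\Theta$. For binary classification with the zero-one loss, it equals the VC dimension of the hypothesis class.

\begin{corollary}[Characterization by VC dimension]\label{cor:vc}
Every problem of pseudo-dimension $d\ge1$ has an $(\eps,a,\varphi)$-stable algorithm, with outputs in $\Theta$, such that $a=O(d\eps^{-1}\log T)$ and $\varphi=O(d\eps^{-1}\log^2T)$. For binary classification with any class of VC dimension $d$, $\eps\le1/32$, and $T\ge3(a+d)/\eps$, the bound $\varphi\ge d/(512\eps)$ is necessary. For fixed $\eps\le1/32$, a class admits $a+\varphi=o(T)$ if and only if its VC dimension is finite.
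\end{corollary}
\begin{proof}
Round all losses down to multiples of $1/T$. This does not increase $\OPT$, and it changes each total loss by at most one. Well-order $\Theta$. A rounded loss vector is determined by at most $T^2$ threshold tests, so Sauer's lemma gives $N\le(T^2+1)^d$. Apply Theorem~\ref{thm:main} with $M=T$.

For classification, the two labelings of each point in a shattered set give binary choices, so Theorem~\ref{thm:lower} applies. If the VC dimension is infinite, take $d=\lfloor\eps T/6\rfloor$. For large $T$, either $a>\eps T/6$ or $\varphi=\Omega(T)$.
\end{proof}
For classification no rounding is needed, and the algorithm is a single call to weighted empirical risk minimization with consistent ties. For comparison, proper sample compression of bounded size is possible for every VC class \citep{C26} but can require size exponential in $d$ \citep{PSC27}.

\subsection{Small-loss regret under the random-order model}\label{sec:regret}
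Suppose that a fixed multiset of $T$ points arrives in uniformly random order, and that the learner picks $\theta_t$ before seeing $x_t$. Let $X_t$ be the first $t$ points and $\OPT_t=\OPT(X_t)$. The regret is $\E\sum_t\ell(\theta_t,x_t)-\OPT_T$.

\begin{corollary}
Let $\Lambda=\log(T\min\{M,N\})$ under Assumption~\ref{ass:solver}, and $\Lambda=\log(mGT)$ under Assumption~\ref{ass:lip}. With $O(\log T)$ solver calls per round, the batch-to-online transformation achieves regret
\[
O\big(\log T\sqrt{\OPT_T\log N}+\Lambda\log N\log T\big).
\]
\end{corollary}
\begin{proof}
For fixed $\eps$, play $\theta_t\sim\A(X_{t-1})$. We follow the argument of \citet{DY23}. Given the multiset $X_t$, the point $x_t$ is uniform in it, so
\[
\E[\ell(\theta_t,x_t)\mid X_t]=\frac1t\sum_{x\in X_t}\E[\ell(\A(X_t\setminus x),x)]\le\frac{(1+\eps)\OPT_t+a+\varphi}t .
\]
Evaluating the final optimum on $X_t$ gives $\E[\OPT_t]/t\le\OPT_T/T$. The regret is therefore at most $\eps\,\OPT_T+O((a+\varphi)\log T)$. Some $\eps\in\{1,2^{-1},\dots,2^{-K}\}$ is within a factor of two of $\min\{1,\log T\sqrt{\log N/\OPT_T}\}$, and that choice attains the stated bound.

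Run these $K+1$ learners as experts. The small-loss experts algorithm \citep[Section~2.4]{CL06} has expected loss at most $L+O(\sqrt{L\log(K+1)}+\log(K+1))$, where $L$ is the loss of the best expert. By Jensen's inequality, the overhead is absorbed into the stated bound.
\end{proof}
This needs neither the prefix optima nor the parameter-change assumption of \citet{SY26}. For submodular minimization it gives $\tilde O(n+\sqrt{n\,\OPT_T})$, which matches their lower bound up to logarithms. The exponent $3/4$ in their upper bound thus comes from sparsification, and not from the use of average sensitivity.

\section{Conclusion and limitations}
One call to a consistent exact solver, on data reweighted with a Cauchy-like tail, attains the optimal trade-off between approximation and average sensitivity up to logarithmic factors. The argument rests on a property shared by all additive objectives: the weights for which a given decision wins form a convex set.

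Several questions remain. First, a factor $\log T$ separates Theorems~\ref{thm:main} and~\ref{thm:lower}. For losses of unbounded precision and solvers that accept only weights, we also do not know whether the term $\log^2N$ is needed. Second, the additive error is unavoidable in general, but it may be removable at the same rate for problems that have sparsifiers. Third, our bounds for low-rank approximation and clustering depend on the ambient dimension, and dimension-free bounds of order $1/\eps$ are open. Finally, Proposition~\ref{prop:nec}(ii) rules out a reduction that only reweights the input of an arbitrary solver and returns one of its answers. Stabilizing constant-factor approximation algorithms for hard problems will therefore need further structure.

\appendix

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
Let $v_i=w_i\ind[\sigma_i\le1]\in[0,1]$ and $c=\E[v_i]$. Then $c\ge\pi_0/2\ge1/4$ and $\E[w_i]=c+\eps/16\le c(1+\eps/4)$. Put $\lambda=\eps/2$ and $\kappa=1-\mathrm e^{-\lambda}\ge\lambda/(1+\lambda)$. Since $\mathrm e^{-\lambda y}\le1-\kappa y$ on $[0,1]$, independence gives
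\[
\E\exp\big(\kappa c\,\ell(\theta,X)-\lambda L_v(\theta)\big)\le1\qquad\text{for each fixed }\theta .
\]
Summing over the at most $N$ possible values of $\lead$ and applying Jensen's inequality, we obtain
\[
\kappa c\,\E[\ell(\lead,X)]\le\lambda\,\E[L_v(\lead)]+\log N .
\]
The losses are non-negative, so $L_v(\lead)\le L_w(\lead)\le L_w(\theta^\star)+\zeta$. The last expression has mean at most $c(1+\eps/4)\OPT(X)+\zeta$. Divide by $\kappa c$ and use $\lambda/\kappa\le1+\eps/2$, $(1+\eps/2)(1+\eps/4)\le1+\eps$, and $\lambda/(\kappa c)\le6$. \qed

\section{Proof of Lemma~\ref{lem:tie}}\label{app:tie}
All decisions in this proof are leaders. For $B\subseteq[t]$, define a pseudometric and a set of exceptional indices by
\[
\dist_B(\theta,\theta')=\max_{j\in B}|\ell_j(\theta)-\ell_j(\theta')|,\qquad
Z_B(\theta,\theta')=\big\{j\in[t]:|\ell_j(\theta)-\ell_j(\theta')|>\dist_B(\theta,\theta')\big\},
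\]
with $\dist_\emptyset=0$. Let $z_B=\max_{\theta,\theta'}|Z_B(\theta,\theta')|$.

Consider the random set $B^\ast=\{j:\sigma_j=1\}$. For a fixed pair, sort the indices by decreasing $|\ell_j(\theta)-\ell_j(\theta')|$. If $|Z_{B^\ast}(\theta,\theta')|\ge s$, then none of the first $s$ indices lies in $B^\ast$, which has probability at most $2^{-s}$. Hence
\begin{equation}\label{eq:z}
\E[z_{B^\ast}]\le\sum_{s\ge1}\min\{1,N^22^{-s}\}\le2\log_2N+2 .
\end{equation}

Fix $i$. Write $B_i=B^\ast\setminus\{i\}$, $L=L_{w^{i,0}}$, $\theta^0=\lead(w^{i,0})$, $\theta^1=\lead(w^{i,\delta})$, and $\Delta=|\ell_i(\theta^0)-\ell_i(\theta^1)|$. The optimality of $\theta^0$ and $\theta^1$ gives
\begin{equation}\label{eq:neartie}
0\le L(\theta^1)-L(\theta^0)\le\delta\Delta .
\end{equation}
If $\Delta=0$, both decisions minimize both objectives, and the tie-breaking order forces $\theta^0=\theta^1$.

Let $r=1$ if $M\le N$, and $r=\log_2N$ otherwise. We will construct sets $E_B(\theta)\subseteq[t]$, determined by $B$ and $\theta$, with $|E_B(\theta)|\le rz_B$ and, for every $i$,
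\begin{equation}\label{eq:cover}
\Pr\big[\theta^0\ne\theta^1\text{ and }i\notin E_{B_i}(\theta^0)\cup E_{B_i}(\theta^1)\big]\le\frac1T .
\end{equation}
This suffices. The pairs $(B_i,\theta^0)$ and $(B_i,\theta^1)$ have the laws of $(B^\ast,\lead(w))$ conditioned on $\sigma_i=0$ and on $\sigma_i=\delta$, respectively. These two events are disjoint and have probability $1/8$ each. Thus
\[
\Pr[\theta^0\ne\theta^1]\le8\Pr\big[i\in E_{B^\ast}(\lead(w))\big]+\frac1T .
\]
By \eqref{eq:z}, the sum over $i$ is at most $8r(2\log_2N+2)+1$, as required.

\textbf{The case $M\le N$.\;}
Let $c_B(\theta)$ be the least leader at $\dist_B$-distance zero from $\theta$, and set $E_B(\theta)=Z_B(\theta,c_B(\theta))$. Suppose that $\theta^0\ne\theta^1$ and $\dist_{B_i}(\theta^0,\theta^1)=0$. The two decisions then have the same representative. Since $\Delta>0$, at least one of them differs from it at $i$, so $i\in E_{B_i}(\theta^0)\cup E_{B_i}(\theta^1)$.

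It remains to bound the probability that $\ell_j(\theta^0)\ne\ell_j(\theta^1)$ for some $j\in B_i$. This is the isolation argument of \citet{KS01}. Condition on all scales, fix $j\in B_i$, and condition on $U_{-j}$. For each value $y$ of $\ell_j$, the minimum of $L$ over the leaders with $\ell_j=y$ has the form $c_y+yU_j$, where $c_y$ is fixed. By \eqref{eq:neartie}, the event requires two of these affine functions to be within $\delta$ of each other. There are at most $M^2$ pairs, and their slopes differ by at least $1/M$, so each pair contributes probability at most $2M\delta$. A union bound over $j$ gives $2TM^3\delta\le1/T$, which proves \eqref{eq:cover}.

\textbf{The case $M>N$.\;}
We build a rooted tree on the leaders, depending only on $B$. Start with singleton trees, and process all pairs in non-decreasing order of $\dist_B$, with a fixed rule for ties. Whenever a pair lies in two different trees, make the root of the smaller tree a child of the root of the larger. The size of a vertex's tree at least doubles whenever its depth increases, so the final depth is at most $\log_2N$. Let $E_B(\theta)$ be the union of the sets $Z_B(\vartheta,\vartheta')$ over the edges $\vartheta\vartheta'$ on the path from $\theta$ to the root. Then $|E_B(\theta)|\le rz_B$.

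We claim that
\begin{equation}\label{eq:tree}
i\notin E_B(\theta)\cup E_B(\theta')\quad\Longrightarrow\quad|\ell_i(\theta)-\ell_i(\theta')|\le N^2\dist_B(\theta,\theta').
\end{equation}
Let $\lambda=\dist_B(\theta,\theta')$, and consider the moment just after this pair is processed. The two decisions lie in one tree. Any two members of that tree are joined by a chain of fewer than $N$ processed pairs, so each of its edges has $\dist_B$-length at most $N\lambda$. The tree path from $\theta$ to $\theta'$ has fewer than $N$ edges, and each lies on the final root path of $\theta$ or of $\theta'$. If $i$ is outside both sets, $\ell_i$ changes by at most $N\lambda$ along each of these edges. This proves \eqref{eq:tree}.

Suppose that the event in \eqref{eq:cover} occurs. Then $0<\Delta\le N^2\dist_{B_i}(\theta^0,\theta^1)$ by \eqref{eq:tree}. By \eqref{eq:neartie}, some pair of leaders therefore satisfies
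\[
\dist_{B_i}(\theta,\theta')>0\qquad\text{and}\qquad|L(\theta)-L(\theta')|\le\delta N^2\dist_{B_i}(\theta,\theta').
\]
Fix a pair, condition on all scales, and let $j\in B_i$ attain its distance. The difference $L(\theta)-L(\theta')$ is affine in $U_j$ with slope $\pm\dist_{B_i}(\theta,\theta')$. So the displayed event has probability at most $2\delta N^2$. A union bound over the at most $N^2/2$ pairs gives $\delta N^4\le1/T$, which proves \eqref{eq:cover}. \qed

\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}
We need a continuous isolation lemma. Its coordinatewise argument is similar to that of \citet{SN20}.

\begin{lemma}[Near-minimizers round to the same point]\label{lem:iso}
Let $F\colon\Theta\to\R$ be continuous and $\tau>0$. Let $W$ be the set of points that minimize $F(\theta)+\langle\xi,\theta\rangle$ up to additive error $\tau$. The probability over $\xi$ and $u$ that $R_u$ is not constant on $W$ is at most $3m^{3/2}\sqrt\tau/h$.
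\end{lemma}
\begin{proof}
Fix $j\in[m]$ and $\xi_{-j}$, and put $s=\sqrt{\tau/m}$. For $y\in\R$, let $\Phi(y)$ be the minimum of the objective when $\xi_j=y$, and let $\psi(y)=(\Phi(y+s)-\Phi(y))/s$. Since $\theta_j\in[0,1]$, we have $\psi(y)\in[0,1]$. Every $\theta\in W$ satisfies $\Phi(\xi_j\pm s)\le\Phi(\xi_j)+\tau\pm s\theta_j$, that is,
\[
\psi(\xi_j)-\tau/s\le\theta_j\le\psi(\xi_j-s)+\tau/s .
\]
Moreover, $\E[\psi(\xi_j-s)-\psi(\xi_j)]=m\big(\int_{-s}^0\psi-\int_{1/m-s}^{1/m}\psi\big)\le ms$. So the width of $W$ in coordinate $j$ has mean at most $ms+2\tau/s=3\sqrt{m\tau}$. The shifted grid separates two points of $W$ in coordinate $j$ with probability at most this width divided by $h$. Sum over $j$.
\end{proof}
The bound is $3/T$ for $\tau=\eta$, and at most $5/T$ for $\tau=2\eta$.

\textbf{Comparison with a finite selector.\;}
Write $F_w(\theta)=L_w(\theta)+\langle\xi,\theta\rangle$. Fix an order on the net, and let $\lead_\xi(w)$ be the least minimizer of $F_w$ over the net. For each $\xi$, this is a convex selector with at most $N$ values. Let $\mathcal B$ be the algorithm that outputs $R_u(\lead_\xi(w))$, and let $\A$ be the algorithm of the theorem.

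The random weights are at most $2^K\le2T$, so $F_w$ is $3GT^2$-Lipschitz. Hence $\lead_\xi(w)$ minimizes $F_w$ over all of $\Theta$ up to error $\eta$, as the solver's answer does. Lemma~\ref{lem:iso}, applied conditionally on $w$, gives $\TV(\A(Y),\mathcal B(Y))\le3/T$ for every input $Y$ of size at most $T$. The values of $a$ and $\varphi$ for $\A$ thus exceed those for $\mathcal B$ by at most $3$ and $6$, respectively.

\textbf{Approximation.\;}
Since $0\le\langle\xi,\theta\rangle\le1$ and $\eta\le1$, we have $L_w(\lead_\xi(w))\le L_w(\theta^\star)+2$. So Lemma~\ref{lem:approx} applies with $\zeta=2$. Rounding moves a point of $\Theta$ by at most $2\sqrt m\,h+h\le1/(GT)$, which changes its total loss by at most one. This gives $a=O(\eps^{-1}\log N)$.

\textbf{Average sensitivity.\;}
Apply Proposition~\ref{prop:decomp} to $f=R_u\circ\lead_\xi$ for each fixed $(\xi,u)$, and average using convexity of $\TV$. We have $0\le F_{w^{i,\delta}}-F_{w^{i,0}}\le\delta\le\eta$. So both $\lead_\xi(w^{i,\delta})$ and $\lead_\xi(w^{i,0})$ minimize $F_{w^{i,0}}$ over $\Theta$ up to error $2\eta$. By Lemma~\ref{lem:iso}, they round to different points with probability at most $5/T$. The averaged tie-breaking cost is therefore at most $5$. Since $J=O(\log(mGT))$, the information cost is $O(\eps^{-1}\log N\log T+\log N\log(mG))$, which completes the proof. \qed

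\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Put $s=\lfloor16a/d\rfloor+1$ and $n=\lfloor s/(16\eps)\rfloor$. Then $a\le ds/16$, $\eps n\le s/16$, $n\ge2s$, and $n\ge s/(32\eps)$. For $v\in\{-s,\dots,s\}^d$, let $X_v$ contain $n$ copies of $x_j^0$ and $n+v_j$ copies of $x_j^1$ for each $j$. Its size is at most $3dn\le3(a+d)/\eps\le T$. Define
\[
y_j(v)=\E[\ell(\A(X_v),x_j^0)]\qquad\text{and}\qquad\tau_j(v)=\TV\big(\A(X_v),\A(X_v\setminus x_j^1)\big).
\]
The two properties of binary choices give
\[
\E[\ell(\A(X_v),X_v)]\ge\sum_j\big(n+v_j-v_jy_j(v)\big)\qquad\text{and}\qquad\OPT(X_v)\le\sum_j\big(n+\min\{v_j,0\}\big).
\]
Let $v$ be uniform. Since $\E[v_j]=0$ and $\E\min\{v_j,0\}\le-s/4$, the approximation guarantee implies
\[
\sum_j\E[v_jy_j(v)]\ge\frac{ds}4-\eps dn-a\ge\frac{ds}8 .
\]
For any function $f$ on $\{-s,\dots,s\}$, summation by parts gives
\[
\sum_{k=-s}^s kf(k)=\sum_{k=-s+1}^s c_k\big(f(k)-f(k-1)\big),\qquad\text{where } c_k=\sum_{l=k}^s l\in[0,s^2].
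\]
Lowering $v_j$ by one deletes a copy of $x_j^1$, so it changes $y_j$ by at most $\tau_j(v)$. Hence $\E[v_jy_j(v)]\le s^2\,\E[\tau_j(v)]$. Finally, $X_v$ has at least $n/2$ copies of each $x_j^1$, and therefore
\[
\varphi\ge\frac n2\sum_j\E[\tau_j(v)]\ge\frac n{2s^2}\cdot\frac{ds}8\ge\frac d{512\eps}.
\]
This completes the proof. \qed

\end{document}
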